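# Global Convergence Rates of a Modified Conjugate Gradient Method on Convex Functions, with Lower Bounds for Self-Restarting Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Starting from the modified PRP formula of Zhang, Zheng and Zhang, we construct a two-term conjugate gradient method that needs no problem constants and no restart schedule. For convex \(C^2\) functions with a bounded level set, and exact or summably inexact line searches, it has three properties. (1) It gives sufficient descent, and with exact searches it is the linear conjugate gradient method on quadratics. (2) Its error is \(O(k^{-2})\) on quasi-self-concordant functions, \(O(k^{-3/2})\) when the third derivative is Lipschitz, and \(O(k^{-4/3})\) when the Hessian is Lipschitz. These bounds are global and independent of the dimension. (3) The last two rates are the best possible, in the worst case over all dimensions, for a class of self-restarting formulas with exact line search. This class contains PRP, PRP⁺, HS and the new formula, but not the unrestarted FR method.

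**Keywords:** conjugate gradient method; automatic restart; convex function; global convergence rate; lower bound

## 1. Introduction

We study the problem
\[
\min_{x\in\mathbb R^n} f(x), \tag{1.1}
\]
where \(f\) is smooth and convex, with minimum value \(f^*\). Write \(g_k=\nabla f(x_k)\). A conjugate gradient method generates
\[
x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}
\]
\[
d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}
\]
Put \(s_k=x_{k+1}-x_k\) and \(y_k=g_{k+1}-g_k\). The classical parameters of Fletcher–Reeves and Polak–Ribière–Polyak are
\[
\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.
\]
Under exact line search, the Dai–Yuan formula equals the first and the Hestenes–Stiefel (HS) formula equals the second. Zhang, Zheng and Zhang [1] introduced
\[
\beta_k^{MPRP}=\frac{\mu_1\big(\|g_k\|^2-|g_k^Tg_{k-1}|\,g_k^Tg_{k-1}/\|g_{k-1}\|^2\big)}{\mu_2|g_k^Td_{k-1}|+\mu_3\|g_{k-1}\|^2}. \tag{1.4}
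\]
This parameter gives sufficient descent. Like \(\beta_k^{PRP+}=\max\{0,\beta_k^{PRP}\}\), it also has Property (\*) of Gilbert and Nocedal [2]: a short step makes \(\beta_k\) small, so the method restarts itself. These facts yield \(\liminf\|g_k\|=0\). The evidence for efficiency in [1] is numerical. We ask how fast a method of this kind can be proved to converge.

On convex quadratics, conjugate gradients have error \(O(k^{-2})\), compared with \(O(k^{-1})\) for steepest descent. Beyond quadratics, the known results are less favourable.

- When only the gradient is Lipschitz, the classical methods need not improve on steepest descent [3, 4].
- Kuruzov, Dorofeev and Gasnikov [5] give a slow example, with Lipschitz Hessian, for a related plane-search method.
- The favourable bounds in [6] assume that \(f\) is quadratic near its minimizer.
- The rate \(O(k^{-2})\) holds on all smooth convex functions if one leaves the form (1.2)–(1.3). Examples are Nesterov's method [7] and the hybrid of Karimi and Vavasis [8], which switches to Nesterov steps.

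A Lipschitz Hessian is known to help momentum methods with tuned parameters [9, 10]. We know of no global bound better than \(O(k^{-1})\) for a method (1.2)–(1.3) with line minimization on the convex classes treated here.

Let
\[
\delta_k=f(x_k)-f(x_{k+1}),\qquad a_k=\alpha_k\|g_k\|^2,\qquad L_k=\max_{j<k}\frac{\|y_j\|^2}{a_j}.
\]
When \(g_k^Tg_{k-1}\ge0\), the bracket in (1.4) is the squared distance from \(g_k\) to the line spanned by \(g_{k-1}\). It is therefore at most \(\min\{\|g_k\|^2,L_ka_{k-1}\}\). We use this upper envelope, with some slack, as the numerator:
\[
\beta_k^{N}=\min\Big\{1,\frac{2\delta_{k-1}}{a_{k-1}}\Big\}\cdot\frac{\min\{\|g_k\|^2,\;2L_ka_{k-1}\}}{2|g_k^Td_{k-1}|+\|g_{k-1}\|^2}. \tag{1.5}
\]
The denominator comes from (1.4). The first factor compares the actual decrease with that of a quadratic; Dai and Kou [11] use a similar ratio in a restart test. The step-size is required to satisfy
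\[
-\sigma_k\|g_k\|^2\le g_{k+1}^Td_k\le0,\qquad\text{where }\sigma_k\ge0,\quad\sum_{k\ge1}\sigma_k\le\tfrac14. \tag{1.6}
\]
Exact line search is the case \(\sigma_k=0\).

Section 2 states the algorithm and the assumptions, which include a scale of smoothness conditions indexed by \(q\in[0,1]\). Section 3 proves the rate \(O(k^{-(2+2q)/(1+2q)})\). Section 4 proves, for \(0<q\le1\), a matching lower bound for all self-restarting formulas with exact line search.

## 2. Preliminaries and Algorithm

All statements concern indices \(k\) with \(g_k\ne0\). We begin with two properties of the formula itself.

**Theorem 2.1** Consider (1.2)–(1.3) with \(\beta_k=\beta_k^N\) and any positive step-sizes that do not increase \(f\).

(i) We have \(0\le\beta_k\le\beta_k^{FR}\) and \(-g_k^Td_k\ge\frac12\|g_k\|^2\).

(ii) If \(g_k^Td_{k-1}=g_k^Tg_{k-1}=0\) and \(\delta_{k-1}=a_{k-1}/2\), then \(\beta_k=\beta_k^{FR}\). In particular, with exact line search on a strictly convex quadratic, the method is the linear conjugate gradient method.

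**Proof** Formula (1.5) gives \(0\le\beta_k\le\beta_k^{FR}\) and \(\beta_k|g_k^Td_{k-1}|\le\frac12\|g_k\|^2\), which proves (i). In case (ii), \(L_ka_{k-1}\ge\|y_{k-1}\|^2\ge\|g_k\|^2\), so \(\beta_k=\beta_k^{FR}\). Every linear conjugate gradient step satisfies the hypotheses of (ii), and the last claim follows by induction. ∎

**Algorithm 2.2**

- **Step 1:** Choose \(x_1\) and tolerances \(\sigma_k\) as in (1.6). Set \(d_1=-g_1\) and \(k=1\).
- **Step 2:** Stop if \(g_k=0\). Otherwise find \(\alpha_k>0\) satisfying (1.6).
- **Step 3:** Set \(x_{k+1}=x_k+\alpha_kd_k\) and update \(L_{k+1}\).
- **Step 4:** Compute \(\beta_{k+1}\) from (1.5) and \(d_{k+1}\) from (1.3).
- **Step 5:** Increase \(k\) by one and return to Step 2.

**Assumption 2.3** The function \(f\) is convex and \(C^2\), with a minimizer \(x^*\). On the level set \(\Omega=\{x:f(x)\le f(x_1)\}\) we have \(\|x-x^*\|\le R\) and \(\nabla^2f(x)\preceq LI\).

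The faster rates use a regularized form of Hessian stability, in the spirit of [12, 13].

**Assumption 2.4** There are \(q\in[0,1]\) and \(M>0\) such that, for all \(x,x'\in\Omega\) and all \(\lambda>0\),
\[
\nabla^2f(x')+\lambda I\preceq\exp\big(M\lambda^{-q}\|x'-x\|\big)\,\big(\nabla^2f(x)+\lambda I\big). \tag{2.1}
\]

Integrating a logarithmic derivative shows that (2.1) follows from
\[
|D^3f(x)[e,v,v]|\le M\lambda^{-q}\|e\|\big(v^T\nabla^2f(x)v+\lambda\|v\|^2\big)\quad\text{for all }x,e,v. \tag{2.2}
\]

**Lemma 2.5** A convex function on \(\mathbb R^n\) satisfies Assumption 2.4 in each of the following cases.

(a) With \(q=0\), if it is quasi-self-concordant: \(|D^3f(x)[e,v,v]|\le M\|e\|\,v^T\nabla^2f(x)v\). Logistic regression is an example [12].

(b) With \(q=\frac12\), if its third derivative is \(2M^2\)-Lipschitz on \(\mathbb R^n\).

(c) With \(q=1\), if its Hessian is \(M\)-Lipschitz.

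**Proof** Case (a) gives (2.2) directly, and (c) follows from \(1+t\le e^t\). For (b), take unit vectors \(e,v\) and let \(\theta(\tau)=v^T\nabla^2f(x+\tau e)v\). Then \(0\le\theta(\tau)\le\theta(0)+\theta'(0)\tau+M^2\tau^2\) for all real \(\tau\). Hence
\[
\theta'(0)^2\le4M^2\theta(0)\le M^2(\theta(0)+\lambda)^2/\lambda,
\]
which is (2.2). ∎

Our bounds are expressed through the scale-invariant quantities
\[
Q(\varepsilon)=\frac{LR^2}{\varepsilon},\qquad \Gamma(\varepsilon)=\Big(\frac{MR^{1+2q}}{\varepsilon^{q}}\Big)^{1/(1+q)},\qquad K(\varepsilon)=\min\Big\{Q,\sqrt{Q(1+\Gamma)}\Big\}. \tag{2.3}
\]

## 3. Convergence analysis

In this section Assumption 2.3 holds, the iterates come from Algorithm 2.2, and \(C\) denotes absolute constants. We measure the departure from quadratic behaviour by
\[
u_k=\max\Big\{0,1-\frac{2\delta_k}{a_k}\Big\},\qquad v_k=\min\Bigg\{1,\frac{|s_{k-1}^Ty_k-s_k^Ty_{k-1}|}{\sqrt{(s_{k-1}^Ty_{k-1})(s_k^Ty_k)}}\Bigg\},\qquad V_{i,j}=\sum_{k=i+1}^j(u_{k-1}+v_k).
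\]
All three vanish on quadratics. We also put
\[
h_k=f(x_k)-f^*,\qquad w_k=\frac{d_k}{\|g_k\|^2},\qquad T_k=\|w_k\|^2,\qquad \pi_k=-g_{k+1}^Tw_k\in[0,\sigma_k],
\]
with \(\pi_0=\sigma_0=0\). Then \(s_k=a_kw_k\), and (1.3) becomes
\[
w_k=\varphi_kw_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad \varphi_k=\frac{(1-u_{k-1})\chi_k}{1+2\pi_{k-1}},\qquad \chi_k=\min\Big\{1,\frac{2L_ka_{k-1}}{\|g_k\|^2}\Big\}. \tag{3.1}
\]
Here \(\varphi_k\in[0,1]\), and we set \(\varphi_1=0\).

By (3.1), \(-g_k^Tw_k=1+\varphi_k\pi_{k-1}\ge1\). By induction, a step satisfying (1.6) exists and the whole segment \([x_k,x_{k+1}]\) lies in \(\Omega\). Moreover,
\[
y_k^Tw_k=1+\rho_k\ \text{ with }-\sigma_k\le\rho_k\le\sigma_{k-1},\qquad T_k\ge\varphi_k^2T_{k-1}+\|g_k\|^{-2}. \tag{3.2}
\]
In particular, \(\frac34a_k\le s_k^Ty_k\le\frac54a_k\). Since \(\|y_k\|^2\le Ls_k^Ty_k\), we get \(L_k\le\frac54L\), and therefore
\[
\varphi_k\le5L\,\delta_{k-1}/\|g_k\|^2. \tag{3.3}
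\]
We also get \(\beta_k\le2L_k\alpha_{k-1}\le\frac52L\|s_{k-1}\|/\|g_{k-1}\|\). Together with Theorem 2.1(i), this shows that the method keeps Property (\*).

The first lemma bounds the search directions. For linear conjugate gradients, an auxiliary point of the kind used in its proof appears in [14].

**Lemma 3.1** For all \(k\), we have \(h_k\|w_k\|\le3R\) and \(\delta_k\ge h_k^2/(24LR^2)\).

**Proof** Translate so that \(x^*=0\). Write \(\varphi=\varphi_{k+1}\) and define
\[
z_k=x_k+2h_kw_k,\qquad z'=x_{k+1}+2\varphi h_{k+1}w_k=x_k+(a_k+2\varphi h_{k+1})w_k.
\]
We claim that \(\|z'\|\le\max\{3R,\|z_k\|\}\).

If \(a_k+2\varphi h_{k+1}\le2h_k\), then \(z'\) lies between \(x_k\) and \(z_k\), and the claim holds.

Otherwise \(a_k-2\delta_k>2(1-\varphi)h_{k+1}\ge2u_kh_{k+1}\). The left side is then positive and equals \(u_ka_k\), so \(a_k>2h_{k+1}\). Since \(\varphi\le2\delta_k/a_k\), we obtain \(\varphi h_{k+1}\le\delta_k\). Adding \(\varphi h_{k+1}\le h_{k+1}\) gives \(2\varphi h_{k+1}\le h_k\). Hence
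\[
\|z'\|\le R+\tfrac12\|z_k-x_k\|\le\tfrac12(3R+\|z_k\|),
\]
and the claim holds again.

Next, \(z_{k+1}=z'-2h_{k+1}g_{k+1}/\|g_{k+1}\|^2\). Convexity gives \(h_{k+1}\le g_{k+1}^Tx_{k+1}\le R\|g_{k+1}\|\), so \(g_{k+1}^Tz'\ge(1-2\sigma_k)h_{k+1}\). Thus
\[
\|z_{k+1}\|^2\le\|z'\|^2+\frac{8\sigma_kh_{k+1}^2}{\|g_{k+1}\|^2}\le\max\{9R^2,\|z_k\|^2\}+8\sigma_kR^2.
\]
The same expansion gives \(\|z_1\|\le\|x_1\|\le R\). Therefore \(\|z_k\|^2\le11R^2\) for all \(k\), and \(2h_k\|w_k\|=\|z_k-x_k\|\le6R\).

For the second assertion, let \(F(\tau)=f(x_k+\tau w_k)\). We have \(F'(0)\le-1\) and \(F'(a_k)\ge-\frac14\). On \([0,a_k]\) we have \(F'\le0\) and \(F''\le LT_k\). Hence \(a_k\ge1/(2LT_k)\), and
\[
\delta_k\ge\int_0^{1/(2LT_k)}(1-LT_k\tau)\,d\tau=\frac3{8LT_k}\ge\frac{h_k^2}{24LR^2}.\qquad∎
\]

The next lemma shows that the total damping is controlled by the departure from quadratic behaviour.

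**Lemma 3.2** For \(1\le i\le j\),
\[
\sum_{k=i+1}^j(1-\varphi_k)\le27+44V_{i,j}.
\]

**Proof** Write \(t^+=\max\{t,0\}\) and set
\[
I_k=\frac{g_{k+1}^Tg_k}{a_k},\quad P_k=\frac{\|g_k\|^2}{a_k},\quad N_k=\frac{\|g_{k+1}\|^2}{a_k},\quad X_k=\frac{I_k^+}{L_{k+1}},\quad \Phi_k=\min\{X_k,5\}.
\]
The definition of \(L_{k+1}\) and the Cauchy–Schwarz inequality give
\[
P_k+N_k-2I_k\le L_{k+1},\qquad |I_k-N_k|\le\sqrt{L_{k+1}N_k}. \tag{3.4}
\]

Fix \(k\ge2\) and write \(\varphi=\varphi_k\). Taking inner products of (3.1) with \(y_k\) and with \(y_{k-1}\), and using (3.2), we find
\[
\frac{\varphi\|g_k\|^2}{a_{k-1}a_k}\,s_{k-1}^Ty_k=I_k+\rho_kP_k, \tag{3.5}
\]
\[
\frac{\varphi\|g_k\|^2}{a_{k-1}a_k}\,s_k^Ty_{k-1}=\varphi\big[I_{k-1}-(1-\varphi)N_{k-1}\big]+\rho_{k-1}\varphi^2N_{k-1}. \tag{3.6}
\]

Let \(Y=\varphi[I_{k-1}-(1-\varphi)N_{k-1}]^+/L_k\). Because \(\varphi\le\chi_k\), we have \(\varphi^2N_{k-1}\le2L_k\). The second inequality in (3.4) then gives \(Y\le\sqrt2+2<4\). We also have \(Y\le\chi_kX_{k-1}\). If \(\chi_k<1\), then \(N_{k-1}>2L_k\), and the first inequality in (3.4) gives \(X_{k-1}>\frac12\). Treating \(X_{k-1}\le5\) and \(X_{k-1}>5\) separately, we conclude that
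\[
Y\le\Phi_{k-1}-\tfrac12(1-\chi_k). \tag{3.7}
\]

Put \(\eta_k=\sigma_k+2\sigma_{k-2}+2v_k\). We claim that
\[
\Phi_k\le Y+11\eta_k. \tag{3.8}
\]
This is trivial if \(v_k=1\). If \(v_k<1\), the left sides of (3.5) and (3.6) differ by at most \(\frac54v_k\varphi\sqrt{N_{k-1}P_k}\). By (3.4), \(P_k\le L_{k+1}(1+2X_k)\). Subtracting (3.6) from (3.5) and dividing by \(L_{k+1}\ge L_k\), we obtain
\[
X_k\le Y+\eta_k(1+2X_k).
\]
The function \(t\mapsto(t-Y)/(1+2t)\) is increasing on \([0,\infty)\). Hence the same inequality holds with \(\Phi_k\) in place of \(X_k\), and (3.8) follows.

Combining (3.7) and (3.8) gives
\[
1-\chi_k\le2(\Phi_{k-1}-\Phi_k)+22\eta_k.
\]
By (3.1), \(1-\varphi_k\le u_{k-1}+(1-\chi_k)+2\sigma_{k-1}\). Sum over \(k\), using \(0\le\Phi_k\le5\) and \(\sum\sigma_k\le\frac14\). ∎

Call \(i,\dots,j\) a *stage at level* \(\Delta\) if \(\Delta<h_k\le2\Delta\) for \(i\le k\le j\). By Lemma 3.1, throughout such a stage
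\[
T_k\le T:=9R^2/\Delta^2.
\]

**Lemma 3.3** A stage at level \(\Delta\) has at most \(C\sqrt{Q(\Delta)(1+V_{i,j})}\) indices.

**Proof** Let \(Q=Q(\Delta)\) and \(D=\sum(1-\varphi_k)\), where all sums run over \(i<k\le j\). By (3.2),
\[
\sum\|g_k\|^{-2}\le\sum(T_k-T_{k-1})+\sum(1-\varphi_k^2)T_{k-1}\le T(1+2D).
\]
Since \(\sum\delta_{k-1}\le\Delta\), inequality (3.3) and Cauchy–Schwarz give
\[
j-i-D=\sum\varphi_k\le\sum\sqrt{\varphi_k}\le\sqrt{5L\Delta\,T(1+2D)}=\sqrt{45Q(1+2D)}.
\]
Lemma 3.1 gives \(D\le j-i\le24Q\), so \(D\le\sqrt{24QD}\). Also \(Q\ge2\), because \(\Delta<h_1\le LR^2/2\). Hence \(j-i+1\le C\sqrt{Q(1+D)}\), and Lemma 3.2 completes the proof. ∎

**Lemma 3.4** Under Assumption 2.4, every stage at level \(\Delta\) satisfies \(V_{i,j}\le C\,\Gamma(\Delta)\).

**Proof** Set
\[
A=(MT^{q+1/2})^{-1/(1+q)},\qquad \lambda=\frac1{AT},\qquad m_k=\min\{1,a_k/A\}.
\]
With this \(\lambda\), the factor in (2.1) is at most \(e^{\tau/A}\) for points at distance at most \(\tau\sqrt T\). Let \(k\) belong to the stage.

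*Decrease.* Take \(F\) as in Lemma 3.1 and put \(\zeta=F''+\lambda T_k\). Then \(\zeta(\tau')\le e^{|\tau'-\tau|/A}\zeta(\tau)\) on \([0,a_k]\). With \(\tau_0=Am_k\), relation (3.2) gives
\[
\int_0^{\tau_0}\zeta\le\tfrac54+1.
\]
Hence \(F''\le\zeta\le9e/(4\tau_0)\le7/\tau_0\) on \([0,\tau_0]\). Integrating \(-F'(\tau)\ge1-7\tau/\tau_0\) over \([0,\tau_0/7]\), we get
\[
m_k\le14\,\delta_k/A. \tag{3.9}
\]

*The term \(u_k\).* Suppose \(a_k\le A\). Integration by parts gives
\[
a_k-2\delta_k\le\int_0^{a_k}(a_k-2\tau)F''(\tau)\,d\tau=\int_0^{a_k/2}(a_k-2\tau)\big(\zeta(\tau)-\zeta(a_k-\tau)\big)\,d\tau\le\frac{9a_k^2}{4A}.
\]
The last step uses \(\zeta(\tau)-\zeta(a_k-\tau)\le(a_k/A)\zeta(\tau)\). Since \(u_k\le1\), we have \(u_k\le3m_k\) in all cases.

*The term \(v_k\).* Suppose \(k>i\) and \(a_{k-1},a_k\le A\). Put \(\mu=m_{k-1}+m_k\le2\) and
\[
G_k=\lambda I+\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau.
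\]
Then \(e^{-\mu}G_{k-1}\preceq G_k\preceq e^{\mu}G_{k-1}\). Diagonalizing the two quadratic forms simultaneously, we obtain
\[
|s_{k-1}^Ty_k-s_k^Ty_{k-1}|=|s_{k-1}^T(G_k-G_{k-1})s_k|\le2\sinh(\mu/2)\sqrt{(s_{k-1}^TG_{k-1}s_{k-1})(s_k^TG_ks_k)}.
\]
Now \(\lambda\|s_k\|^2\le a_k^2/A\le a_k\), so \(s_k^TG_ks_k\le3s_k^Ty_k\). The same holds for \(k-1\). Hence \(v_k\le6\sinh(\mu/2)\le4\mu\). Since \(v_k\le1\), we have \(v_k\le4(m_{k-1}+m_k)\) in all cases.

Finally, \(\sum_{k=i}^j\delta_k\le h_i\le2\Delta\). Therefore (3.9) gives
\[
V_{i,j}\le11\sum_{k=i}^jm_k\le308\,\Delta/A,
\]
and \(\Delta/A\le9\,\Gamma(\Delta)\) by the definitions of \(A\) and \(T\). ∎

We can now state the upper bounds.

**Theorem 3.5** Let Assumption 2.3 hold, and let \(\{x_k\}\) be generated by Algorithm 2.2. There is an absolute constant \(C\) such that
\[
f(x_k)-f^*\le LR^2\min\Big\{\frac{24}{k},\;\frac{C(1+V_{1,k})}{k^2}\Big\}. \tag{3.10}
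\]
If Assumption 2.4 also holds, then for every \(\varepsilon>0\), at most \(C\,K(\varepsilon)\) iterates satisfy \(f(x_k)-f^*>\varepsilon\).

**Proof** Lemma 3.1 gives \(1/h_{k+1}-1/h_k\ge1/(24LR^2)\). Together with \(h_1\le LR^2/2\), this proves the first bound in (3.10).

For the second bound, divide \(1,\dots,k\) into stages at the levels \(2^{l-1}h_k\), \(l\ge0\). The bounds of Lemma 3.3 form a geometric series, so \(k\le C\sqrt{Q(h_k)(1+V_{1,k})}\).

For the last assertion, use the levels \(2^l\varepsilon\), \(l\ge0\). Since \(\Gamma\) is nonincreasing, Lemmas 3.3 and 3.4 bound the number of iterates by \(C\sqrt{Q(\varepsilon)(1+\Gamma(\varepsilon))}\). By (3.10), this number is also at most \(24Q(\varepsilon)\). ∎

**Corollary 3.6** Under Assumption 2.3, in cases (a), (b) and (c) of Lemma 2.5, the error \(f(x_k)-f^*\) is at most an absolute constant times, respectively,
\[
\frac{(1+MR)LR^2}{k^2},\qquad \frac{LR^2}{k^2}+\frac{(L^3M^2R^{10})^{1/4}}{k^{3/2}},\qquad \frac{LR^2}{k^2}+\frac{(L^2MR^7)^{1/3}}{k^{4/3}}.
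\]

**Proof** Apply the last assertion of Theorem 3.5 with \(\varepsilon=h_k/2\) and solve for \(h_k\). ∎

The line search (1.6) has a logarithmic cost. The acceptable values of \(a_k\) form an interval of length at least \(\sigma_k/(LT_k)\) inside \([0,2R/\sqrt{T_k}]\). Take \(\sigma_k=1/(4k(k+1))\). By Lemma 3.1 and (3.10), bisection from a bracket of that size uses \(O(\log Q(\varepsilon))\) gradient evaluations per iteration while \(h_k>\varepsilon\).

## 4. Worst-case examples

We compare methods by their worst cases rather than by numerical tests. In this section every line search is exact.

**Definition 4.1** Consider a deterministic rule that computes \(\beta_k\) from the iterates, function values and gradients seen so far. We call it *self-restarting*, with constants \(\eta,b\in(0,1)\), if it satisfies two conditions.

(R1) \(\beta_k=\beta_k^{FR}\) whenever \(g_k^Tg_{k-1}=0\) and \(\delta_{k-1}=a_{k-1}/2\).

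(R2) \(0\le\beta_k\le b\) whenever \(\|g_k\|=\|g_{k-1}\|\), \(\|y_{k-1}\|\le\eta\|g_k\|\) and \(\delta_{k-1}\le\eta a_{k-1}\).

Condition (R1) says that the rule follows linear conjugate gradients after a step that looks like one of its steps. Condition (R2) is a scale-free analogue of Property (\*), imposed only after steps that are also unproductive.

For equal gradient norms, \(\beta_k^{PRP}=\|y_{k-1}\|^2/(2\|g_k\|^2)\). Using this and Theorem 2.1(ii), one checks that the following rules are self-restarting with \(\eta=\frac14\) and \(b=\frac12\):

- PRP, PRP⁺ and HS;
- formula (1.4) with \(\mu_1=\mu_3\), as tested in [1];
- the hybrid \(\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\}\);
- FR, restarted whenever Powell's test \(|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2\) holds [15];
- the new formula (1.5).

Our example combines two classical devices [3, 7]: a tridiagonal quadratic, and affine pieces that are revealed one at a time. The method sweeps back and forth along the quadratic, much as in the two-cycles of restarted conjugate gradients [16]. Each sweep takes \(m\) iterations. The method then passes to the next affine piece, where (R2) makes it discard part of its direction.

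**The function.** Fix \(q\in(0,1]\) and constants \(\eta,b\). Take integers \(N\ge1\) and \(m\ge m_0:=\lceil4/\eta^2\rceil\), and put
\[
S=\frac1{1-b},\qquad \Lambda=\frac{24S^2}{\eta},\qquad \kappa^2=\frac3\Lambda.
\]
Then \(\kappa^2S\le\frac18\) and \((\Lambda+1)\kappa^2\le4\).

Let \(b_1=0\), and for now let \(b_2,\dots,b_N\in[0,b]\) be arbitrary. Define \(S_0=0\) and \(S_j=b_jS_{j-1}+1\), so that \(1\le S_j\le S\).

Let \(e_0,\dots,e_N\) be the standard basis of \(\mathbb R^{N+1}\). Define
\[
r_1=\theta_1e_1,\qquad r_{j+1}=-\frac{\kappa^2S_j}{\theta_j}e_j+\theta_{j+1}e_{j+1},
\]
where \(\theta_j>0\) is fixed by \(\|r_j\|^2=1-\kappa^2\). By induction, \(\theta_j\ge\frac34\) and \(\kappa^2S_j/\theta_j\le\frac16\). Thus the bidiagonal \(N\times N\) matrix with rows \(r_j\) has its singular values in \([\frac12,2]\). Also \(r_j^Tr_{j+1}=-\kappa^2S_j\), and \(r_j^Tr_l=0\) for \(|j-l|\ge2\).

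Put
\[
\gamma_j=r_j-\kappa e_0,\qquad W_0=0,\qquad W_j=b_jW_{j-1}-\gamma_j.
\]
Induction on \(j\) gives \(e_0^TW_j=\kappa S_j\) and
\[
r_l^TW_j=\begin{cases}0,&l\ge j+2,\\ \kappa^2S_j,&l=j+1,\\ \kappa^2S_j-1,&l=j,\end{cases}\qquad\quad -b^{\,j-l-1}\le r_l^TW_j\le\kappa^2S\,b^{\,j-l-1}\quad(l<j). \tag{4.1}
\]
In particular,
\[
\|\gamma_j\|=1,\qquad \gamma_{j+1}^TW_j=0. \tag{4.2}
\]

Fix an integer \(\nu\ge\max\{3,1/q\}\). Let \(\psi\) be the convex \(C^4\) function that vanishes on \((-\infty,1]\), has \(\psi'=1\) on \([2,\infty)\), and has \(\psi''(t)\) proportional to \(((t-1)(2-t))^\nu\) on \([1,2]\).

For \(X\in\mathbb R^{N+1}\), write \(z=e_0^TX\), \(t_1=r_1^TX+3\), and \(t_l=r_l^TX\) for \(l\ge2\). Let \(Z_0=N(\Lambda+1)\kappa S\) and \(Z=Z_0+2N/\kappa\). On \(E=\{p\in\mathbb R^m:\sum_l p_l=0\}\), define the symmetric operator \(B\) by
\[
p^TBp=m^2\sum_{l<m}(p_{l+1}-p_l)^2.
\]
Its eigenvalues are \(4m^2\sin^2(\pi l/(2m))\) for \(1\le l<m\), and they lie in \([4,4m^2]\). The objective on \(\mathbb R^{N+1}\times E\) is the convex function
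\[
f(X,p)=\tfrac12p^TBp-\kappa z+\psi(z-Z)+\sum_{l=1}^N\big[\psi(t_l)+\psi(-t_l-4\Lambda S)\big]. \tag{4.3}
\]

**The iterates.** Let \(\xi_i\in E\) be \(\sqrt m\) times the projection onto \(E\) of the \(i\)-th coordinate vector. Write \(\xi_i^j=\xi_i\) for odd \(j\) and \(\xi_i^j=\xi_{m+1-i}\) for even \(j\). Put \(\omega_i^j=-\frac1m\sum_{l\le i}\xi_l^j\). Direct calculation gives
\[
\|\xi_i\|^2=m-1,\qquad \xi_i^T\xi_l=-1\quad(i\ne l),\qquad \omega_m^j=0, \tag{4.4}
\]
\[
B\omega_i^j=m(\xi_{i+1}^j-\xi_i^j),\qquad (\xi_{i+1}^j)^T\omega_i^j=i/m\qquad(i<m). \tag{4.5}
\]
For \(1\le j\le N\) and \(1\le i\le m\), set
\[
w_{j,i}=\big(b_jW_{j-1}-\tfrac im\gamma_j,\ \omega_i^j\big).
\]
In particular, \(w_{j,m}=(W_j,0)\). Define \(mN\) points, ordered lexicographically, by
\[
x_{1,1}=(0,B^{-1}\xi_1),\qquad x_{j,i+1}=x_{j,i}+\tfrac1mw_{j,i}\quad(i<m),\qquad x_{j+1,1}=x_{j,m}+\Lambda w_{j,m}.
\]
We call \(x_{j,1},\dots,x_{j,m}\) the \(j\)-th sweep.

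**Lemma 4.2** At every point of the \(j\)-th sweep,
\[
z\le Z_0,\qquad 2\le t_j\le4S,\qquad -4\Lambda S\le t_l\le\tfrac18\quad(l\ne j).
\]
Consequently, \(\nabla f(x_{j,i})=(\gamma_j,\xi_i^j)\) and \(f(x_{j,i})-f^*\ge2N\).

**Proof** The first component of \(w_{j,i}\) equals \((1-\frac im)b_jW_{j-1}+\frac imW_j\). Hence, in the \(j\)-th sweep,
\[
X=\sum_{l\le j}c_lW_l,\qquad c_l\in[\Lambda,\Lambda+1]\ \ (l<j),\qquad c_j\in[0,1].
\]
This gives \(z\le Z_0\). We now use (4.1).

For \(l>j\), we get \(0\le t_l\le\kappa^2S\le\frac18\).

For \(l\le j\), the term \(c_{l-1}W_{l-1}\) contributes an amount in \([3,4S]\) to \(t_l\). When \(l=1\), the constant \(3\) plays this role. If \(l=j\), the only other contribution lies in \([-1,0]\), so \(2\le t_j\le4S\). If \(l<j\), summing the geometric series in (4.1) gives
\[
-4\Lambda S\le-(\Lambda+1)(1+S)\le t_l\le4S-\tfrac78\Lambda+4S^2<0.
\]

Thus \(\psi(t_j)\) is the only active \(\psi\)-term in (4.3), and its slope is one. The \(X\)-gradient is therefore \(\gamma_j\). The \(p\)-gradient is \(\xi_i^j\), by (4.5) and the identity \(\xi_m^j=\xi_1^{j+1}\).

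Finally, \(f(x_{j,i})\ge-\kappa Z_0\). At the point with \(z=Z\), \(p=0\) and all \(t_l=0\), we have \(f=-\kappa Z=-\kappa Z_0-2N\). ∎

**Lemma 4.3** For any self-restarting rule with constants \(\eta,b\), the numbers \(b_2,\dots,b_N\) can be chosen so that the points \(x_{j,i}\) are its first \(mN\) iterates on (4.3), with exact line search.

**Proof** All the gradients in Lemma 4.2 have squared norm \(m\). With \(d=mw\), recurrence (1.3) therefore reads \(w_k=\beta_kw_{k-1}-g_k/m\). The vectors \(w_{j,i}\) satisfy this recurrence with \(\beta=1\) inside each sweep and \(\beta=b_j\) at \(x_{j,1}\).

By (4.2) and (4.5), each new gradient is orthogonal to the previous direction. Since \(f\) is convex, every step is an exact line search. It remains to check the values of \(\beta\).

Inside a sweep, consecutive gradients are orthogonal, by (4.2) and (4.4). By Lemma 4.2, \(f\) is quadratic on the segment between consecutive points, so \(\delta=a/2\). Condition (R1) gives \(\beta=1\).

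On the step from \(x_{j,m}\) to \(x_{j+1,1}\), we have \(a=\Lambda\) and
\[
\|y\|\le2\le\eta\sqrt m,\qquad \delta\le\Lambda\kappa^2S_j+\psi(4S)\le7S\le\eta\Lambda.
\]
By (R2), the rule returns a number in \([0,b]\). By Lemma 4.2, the points, values and gradients up to \(x_{j+1,1}\) depend only on \(b_1,\dots,b_j\). We may therefore define \(b_{j+1}\) recursively as the number returned. ∎

**Lemma 4.4** There is a constant \(C_1\ge1\), depending only on \(q,\eta,b\), such that (4.3), started at \(x_{1,1}\), satisfies Assumptions 2.3 and 2.4 with
\[
L=C_1m^2,\qquad R=C_1N,\qquad M=C_1.
\]
Its third and fourth derivatives are bounded by \(C_1\). If \(q\ge\frac12\), then \(f\) can be modified so that each line search of Lemma 4.3 has a unique minimizer, while these bounds, the iterates and the gap \(2N\) are preserved.

**Proof** In this proof, constants may depend on \(q,\eta,b\).

*Level set.* The equation \(Bp=\xi_1\) gives \(p_l-p_{l+1}=m^{-3/2}(1-l/m)\). Hence \(f(x_{1,1})\le\frac12+\psi(3)\le3\). Since \(\psi(t)\ge(t-2)^+\), the set \(\{f\le3\}\) satisfies
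\[
|z|\le CN,\qquad \sum_l|t_l|\le CN,\qquad \|p\|^2\le CN.
\]
By the bounds on the singular values, its diameter is \(O(N)\).

*Derivatives.* The linear forms inside the \(\psi\)-terms have norm at most one, and their squares sum to at most \(8\|X\|^2\). The second, third and fourth derivatives of the nonquadratic part are therefore \(O(1)\).

We also have \(|\psi'''|\le C(\psi'')^{1-1/\nu}\). This implies
\[
|\psi'''|\le C\lambda^{-q}(\psi''+\lambda)\qquad\text{for all }\lambda>0.
\]
For \(\lambda\le1\), use \(q\ge1/\nu\). For \(\lambda\ge1\), use \(q\le1\) and the boundedness of \(\psi'''\). Summing over the \(\psi\)-terms gives (2.2) with \(M=O(1)\).

*Uniqueness.* Inside a sweep the line minimizer is unique, because \(\omega_i^j\ne0\) for \(i<m\). Consider the step to \(x_{j+1,1}\), whose first component we denote by \(\bar X\). Let
\[
\Theta(X)=\psi\big(1-W_j^T(X-\bar X)\big)+\psi\big(1+(W_j+m\|W_j\|^2\gamma_{j+1})^T(X-\bar X)\big).
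\]
By (4.2), both arguments are at most one on the \((j+1)\)-th sweep, so \(\Theta\) and its gradient vanish there. On the other hand, \(\Theta(\bar X+tW_j)>0\) for every \(t\ne0\).

For each \(j<N\), replace \(\psi(t_{j+1})\) in (4.3) by \(\psi(t_{j+1}+\tau\Theta)\), with \(\tau>0\) small. The new function is convex and is at least \(f\). At all other iterates, and at the comparison point in Lemma 4.2, we have \(t_{j+1}\le\frac18\). So for small \(\tau\), the values and gradients at all these points are unchanged. Each \(x_{j+1,1}\) is now the unique minimizer on its line.

The level set does not grow, and the derivative bounds change by \(O(\tau)\). Lemma 2.5(b) and (c) now give Assumption 2.4, because \(\min\{\lambda^{-1/2},\lambda^{-1}\}\le\lambda^{-q}\) for \(\frac12\le q\le1\). ∎

**Theorem 4.5** Let \(q\in(0,1]\) and \(\eta,b\in(0,1)\). There are constants \(c,Q_0>0\), depending only on \(q,\eta,b\), with the following property. Take any self-restarting rule with constants \(\eta,b\), and any \(L,R,M,\varepsilon>0\) with \(Q(\varepsilon)\ge Q_0\). Then, in some finite dimension, there are a function and a starting point satisfying Assumptions 2.3 and 2.4, and a run of the rule with exact line search, such that
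\[
f(x_k)-f^*>\varepsilon\qquad\text{for all }k\le c\,K(\varepsilon).
\]
If \(q\ge\frac12\), the line minimizers that produce these iterates are unique. For \(q=\frac12\) and \(q=1\), the function belongs to class (b) and class (c) of Lemma 2.5, respectively.

**Proof** Rescaling \(x\) and \(f\) leaves \(Q\), \(\Gamma\), (R1) and (R2) unchanged. It therefore suffices to find an example whose values of \(Q\) and \(\Gamma\) do not exceed the prescribed ones. We then rescale it so that \(R\) and \(\varepsilon\) take their prescribed values.

Put \(C_2=C_1^3\). At accuracy \(N\), the example of Lemma 4.4 has \(Q\)-value \(C_2m^2N\) and \(\Gamma\)-value at most \(C_2N\). Suppose that \(\Gamma\ge C_2\) and \(Q\ge C_2m_0^2\), and take
\[
N=\Big\lfloor\frac{\min\{\Gamma,\;Q/m_0^2\}}{C_2}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{Q/(C_2N)}\Big\rfloor\ge m_0.
\]
By Lemmas 4.2 and 4.3, the first \(mN\) iterates miss the required accuracy. Moreover, \(mN\ge\frac12\sqrt{QN/C_2}\ge cK\).

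If \(\Gamma<C_2\), then \(K=O(\sqrt Q)\), and the classical quadratic example suffices. For \(p\in\mathbb R^m\), put \(p_{m+1}=0\) and
\[
f(p)=\frac{m^2}2\sum_{l=1}^m\big(p_l-p_{l+1}-m^{-3/2}\big)^2.
\]
Start at the origin. Then \(f^*=0\), and Assumption 2.3 holds with \(L=4m^2\) and \(R=1\). The \(k\)-th iterate of any method (1.2)–(1.3) is supported on the first \(k-1\) coordinates. Hence \(f(x_k)>\frac14\) for \(k\le m/2\). Take \(m=\lfloor\sqrt Q/4\rfloor\). ∎

For \(0<q\le1\) and \(Q\ge Q_0\), Theorems 3.5 and 4.5 together show that the best worst-case iteration count of a self-restarting rule is \(\Theta(K(\varepsilon))\), uniformly in \(L,R,M,\varepsilon\). Algorithm 2.2 attains this count for every \(q\) without knowing any of these constants. Table 1 lists the dependence on \(\varepsilon\). In its first row, the lower bound comes from the quadratic example above.

**Table 1.** Worst-case number of iterations to reach accuracy \(\varepsilon\), for fixed \(L,R,M\) and unrestricted dimension.

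| Convex class | Algorithm 2.2 | Every self-restarting rule, exact line search |
|---|---|---|
| Quasi-self-concordant | \(O(\varepsilon^{-1/2})\) | \(\Omega(\varepsilon^{-1/2})\) |
| Lipschitz third derivative | \(O(\varepsilon^{-2/3})\) | \(\Omega(\varepsilon^{-2/3})\) |
| Lipschitz Hessian | \(O(\varepsilon^{-3/4})\) | \(\Omega(\varepsilon^{-3/4})\) |
| Assumption 2.4, \(0<q\le1\) | \(O(\varepsilon^{-(1+2q)/(2+2q)})\) | \(\Omega(\varepsilon^{-(1+2q)/(2+2q)})\) |

Thus a self-restarting conjugate gradient method can reach Nesterov's order \(\varepsilon^{-1/2}\) when \(q=0\), and none can reach it with exact line search when \(q>0\).

Some questions remain open. Theorem 4.5 does not cover rules outside Definition 4.1, such as unrestarted FR or rules with scheduled restarts. We have not shown that the factor \(1+MR\) is necessary when \(q=0\). We also do not know whether PRP⁺ or (1.4) attains the upper bounds proved for (1.5).
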